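\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Large Deviations of a Balanced Network of Rate Neurons\\ with Non-Summable Inhibition}
\author{Claude}
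\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a process-level Large Deviation Principle (LDP), over a finite time interval, for a lattice network in which the total inhibition received by a neuron diverges with the size of the network. The neurons have a linear leak and a bounded, monotone, Lipschitz firing rate, and their drive is proportional to the total mean inhibition. The Fourier transform of the mean inhibitory kernel is assumed comparable to that of the Green function of a symmetric random walk. The weights may have bounded independent fluctuations with square-summable amplitudes. The Gaussian noise may have non-summable correlations, provided that at low frequencies its spectral density is negligible compared with the inhibition.

For almost every realisation of the weights, the empirical measure of the firing rates, viewed in $L^2$ in time, satisfies an LDP with a deterministic good rate function. This function has a unique zero and is finite only on balanced states. For a family of random weights decaying like $|k|^{-s}$ in dimension $d\le3$, the result covers $d/2<s<d$, whereas summability requires $s>d$. The exponent $d/2$ is sharp, in that for symmetric fluctuations and rates bounded away from zero the voltages in this family diverge when $s\le d/2$. For non-random weights we also prove that the time-integrated rates are hyperuniform in the limit.
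\end{abstract}

\noindent\textbf{MSC:} Primary 60F10; secondary 60K35, 60K37, 92B20.\\
\textbf{Keywords:} large deviations, process level, neural network, balanced state, long-range interaction, quenched disorder, screening.

\section{Introduction}

This paper concerns the large deviations of a lattice of neurons whose synaptic weights are neither divided by the size of the network nor summable. Behind it is a basic question of mathematical neuroscience: a neuron has a very large number of inputs, so why does a large network not blow up?

Consider a network with voltages $U^j$, firing rates $f(U^j)$ and inhibitory weights $J^{j,k}$,
\begin{equation}\label{eq:intro}
dU^j_t=\Big(-U^j_t+\text{drive}-\sum_k J^{j,k}f(U^{j+k}_t)\Big)dt+dW^j_t .
\end{equation}
Mean-field theory answers the question by taking weights of order $1/N$, where $N$ is the number of neurons. Faugeras and MacLaurin \cite{FM} objected that a synapse has no reason to depend on $N$. They placed the neurons on $\Z^d$, let the weights decay with distance, allowed correlated noise and learning, and proved a process-level LDP. Their theorem needs the weights to be absolutely summable, and their Gaussian noise has summable correlations. So the total input to a neuron is still bounded by hypothesis.

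A different answer was proposed by van Vreeswijk and Sompolinsky \cite{vVS}. The total input really is large, and the network adjusts its activity until inhibition cancels excitation. This \emph{balanced state} has been studied in inhibitory rate networks \cite{KS} and in spatial networks \cite{RD}, and it is thought to cancel correlations in the input as well \cite{Renart,Tetzlaff}. There are few theorems about it. MacLaurin and Vilanova \cite{MV1,MV2} prove laws of large numbers near the balanced manifold for densely connected networks with weights of order $N^{-1/2}$. Qui\~ninao and Touboul \cite{QT} formulate a general conjecture, and prove a strong-coupling limit for a one-dimensional mean-field equation. In these theorems each individual weight still vanishes in the limit.

We show that balance can take the place of summability in the large deviation theory of \cite{FM}. The main result, Theorem \ref{thm:LDP}, is a quenched LDP for the empirical measure of the firing rates. It is easiest to describe for the example of Section \ref{sec:example}. There $d\le3$, the function $f$ is bounded, nondecreasing and Lipschitz, and the weights are independent and of order $|k|^{-s}$, with $0<s<d$ and $s\geq d-2$. The drive is $r$ times the total mean inhibition, where $\inf f<r<\sup f$. The noise correlations decay like $|k|^{-\alpha}$ with $s<\alpha<d$. Over a finite time interval the following hold.
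\begin{itemize}
\item If $s>d/2$, the LDP holds at speed $N$ for almost every choice of the weights. The rate function has a unique zero. The probability that the population rate departs from $r$ is superexponentially small.
\item If $s\le d/2$, the weights have symmetric nonzero fluctuations, and $\inf f>0$, then the mean square voltage diverges with $N$.
\item If the weights are not random, the LDP holds for every $s$ in the above range. In the limit, the variance of the total activity in a box is negligible compared with its volume, although the variance of the total noise is much larger than the volume.
\end{itemize}
For this family the threshold for blow-up is therefore square-summability, and not summability.

Process-level large deviations go back to Donsker and Varadhan, whose theorem for Gaussian processes \cite{DV} requires a continuous spectral density; see also \cite{BJ}. The LDP can fail without continuity \cite{BD}. For networks with unscaled weights, the results that we know of concern summable interactions or sparse graphs \cite{FM,M,BOPR}. For non-summable interactions, Lebl\'e and Serfaty \cite{LS} prove a process-level LDP for Riesz gases in equilibrium, and Hess-Childs \cite{HC} studies dynamical large deviations of Riesz systems in the mean-field scaling. Square-summability is the classical condition for the free energy of a long-range spin glass to exist \cite{KhS,vEvH}. We are not aware of an earlier process-level LDP for a balanced network, or for a nonlinear lattice dynamics with unscaled non-summable interactions.

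The proof in \cite{FM} rests on a Gronwall estimate whose constant involves the sum of the weights, which is infinite here. We use the sign of the inhibition instead of its size: a positive definite kernel followed by a leaky integration is a monotone operator. This idea is familiar from the passivity theorem \cite{Zames} and from the theory of nonlinear diffusion \cite{Brezis}. Monotonicity compares two networks with the \emph{same} kernel, but we need to compare the network with one of finite range. The main new step is a screening operator (Lemma \ref{lem:screen}), which removes the long-wavelength imbalance from a field of firing rates without leaving the range of $f$. Screening has a similar role in equilibrium problems \cite{ACO,SS,LS}; the construction here is different, and is given by a single formula. The fluctuations of the weights are handled by an Osgood argument in the manner of Yudovich \cite{Y}. The LDP is then transferred from a theorem of Comets \cite{Comets} by exponential approximation, a strategy used in \cite{BJ,FM}.

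Our theorem does not contain that of \cite{FM}. We allow summable interactions of either sign, with delays and learning, but they must act through the firing rates. This excludes the cubic term of the FitzHugh--Nagumo model. The non-summable part of the mean interaction must be symmetric, instantaneous and inhibitory.

Section \ref{sec:model} gives the model, the results and the assumptions. The LDP is proved in Section \ref{sec:proofs}. Section \ref{sec:further} proves the cancellation of correlations and the blow-up without square-summability. Section \ref{sec:example} treats power-law inhibition and Hebbian learning.

\section{The Model and Preliminary Definitions}\label{sec:model}

We first fix notation, then state the results. The assumptions are collected in Section \ref{sec:assumptions}.

\subsection{Preliminaries}

Fix $T>0$. Let $V_n=\{-n,\dots,n\}^d$, regarded as a torus, and let $N=|V_n|$. Let $\TT^d=(\R/2\pi\Z)^d$ and $\TT_n=\frac{2\pi}{2n+1}V_n\subset\TT^d$. Product spaces carry the product topology, and the space $\cP(\cdot)$ of probability measures carries the weak topology. The shifts are $(S^jx)^k=x^{j+k}$. A family $x=(x^j)_{j\in V_n}$ is identified with its periodic extension, and its empirical measure is
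\[
\hat\mu^n(x)=\frac1N\sum_{j\in V_n}\delta_{S^jx}.
\]

The randomness at site $j$ consists of synaptic variables $\xi^j=(\xi^{j,k})_{k\in\Z^d}$ and a path $B^j$. Accordingly let
\[
\Omega=\big([-1,1]^{\Z^d}\times C([0,T],\R)\big)^{\Z^d}.
\]
Under the reference law $\gamma_*\in\cP(\Omega)$ the $\xi^{j,k}$ are identically distributed with mean zero, the $B^j$ are standard Brownian motions, and all are independent. We write $\PP$ and $\E$ for the law of $B$ with $\xi$ held fixed. If $\gamma\in\cP(\Omega)$ is stationary and has the same $\xi$-marginal as $\gamma_*$, let
\[
H(\gamma)=\lim_{n\to\infty}\frac1N\,\mathrm{Ent}\big(\gamma|_{V_n}\,\big|\,\gamma_*|_{V_n}\big)
\]
be its specific relative entropy. Otherwise let $H(\gamma)=\infty$. The function $H$ has compact level sets and vanishes only at $\gamma_*$.

We use one notation for finite and infinite networks. Given a stationary $\gamma\in\cP(\Omega)$, a \emph{field} is a real random variable $h$ on $(\Omega,\gamma)$, whose value at site $j$ is $h^j=h\circ S^j$. We write $\ip{h,h'}=\int hh'\,d\gamma$ and $\norm h^2=\ip{h,h}$. The spectral measure $\nu_h$ of $h\in L^2(\gamma)$ is defined by $\ip{h,h^j}=\int e^{ij\cdot\theta}d\nu_h(\theta)$. A \emph{symbol} is an even Borel function $A$ on $\TT^d$. It acts on fields by the spectral theorem, and $Ah=\sum_kA^kh^k$ if its Fourier coefficients $A^k$ are summable. For $A$ with values in $[0,\infty]$ we put $\norm h_A^2=\int A\,d\nu_h$, with $0\cdot\infty=0$. For time-dependent fields,
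\[
\ip{h,h'}_t=\int_0^t\ip{h_s,h'_s}\,ds,\qquad \norm h_t^2=\ip{h,h}_t,\qquad \norm h_{A,t}^2=\int_0^t\norm{h_s}_A^2\,ds .
\]

The torus is the special case $\gamma=\hat\mu^n(\xi,B)$. Fields are then vectors in $\R^{V_n}$, and $\norm h^2=N^{-1}\sum_j|h^j|^2$. Symbols need only be defined on $\TT_n$, and $A(\theta)=\sum_{k\in V_n}A^ke^{ik\cdot\theta}$.

For a profile $c=(c^k)_{k\in\Z^d}$, with $\ell^2$ norm $|c|_2$, define
\[
\Xi_ch=\sum_kc^k\xi^{0,k}h^k .
\]
Finally let $(\cL h)_t=\int_0^te^{-(t-s)}h_s\,ds$ and $Z=B^0-\cL B^0$. For Brownian $B^0$ this is $Z_t=\int_0^te^{-(t-s)}dB^0_s$.

\subsection{The Model and Main Results}

For $j\in V_n$, with indices taken modulo $V_n$, the voltage $U^j$ and the firing rate $F^j=f(U^j)$ satisfy $U^j_0=U_{ini}\in\R$ and
\begin{equation}\label{eq:model}
dU^j_t=\Big(-U^j_t+\Lambda_t(S^jF)+r\sum_{k\in V_n}K_n^k-\sum_{k\in V_n}\big(K_n^k+v_n^k\xi^{j,k}\big)F^{j+k}_t\Big)dt+\sum_{k\in V_n}\sigma_n^k\,dB^{j+k}_t .
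\end{equation}
The inhibitory weight from $j+k$ to $j$ has mean $K_n^k$ and a fluctuation of amplitude $v_n^k$. The term $r\sum_kK_n^k=rK_n(0)$ is the external drive; under our assumptions $K_n(0)\to\infty$. The noise has spatial spectral density $\sigma_n(\theta)^2$. The term $\Lambda$ contains the summable interactions. The Picard iteration in the proof of Lemma \ref{lem:finite} shows that \eqref{eq:model} has a unique solution, which is adapted and depends continuously on $B$.

Write $G=F-r$ for the imbalance. In the notation above, \eqref{eq:model} reads
\begin{equation}\label{eq:mild}
U=Y+\sigma_nZ-K_n\cL G,\qquad Y_t=e^{-t}U_{ini}+\cL\big(\Lambda(F)-\Xi_{v_n}F\big)_t .
\end{equation}
The coefficients $(K_n,\sigma_n,v_n)$ will converge to a triple $(K,\sigma,v)$ with $K(0)=\infty$. The terms of \eqref{eq:mild} need not have limits separately, so we use a weak form.

\begin{definition}\label{def:solution}
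Let $\gamma$ be stationary with $\norm Z_T<\infty$. A \emph{solution on $\gamma$ with coefficients $(K',\sigma',v')$} is a function $U\in L^1(dt\otimes\gamma)$ such that, with $F=f(U)$ and $G=F-r$, we have $\norm G_{K',T}<\infty$ and
\begin{equation}\label{eq:weak}
\ip{U,h}_T=\ip{Y,h}_T+\ip{Z,\sigma'h}_T-\ip{\sqrt{K'}\cL G,\sqrt{K'}h}_T
\end{equation}
for every bounded time-dependent field $h$ with $\norm h_{K',T}<\infty$. Here $Y$ is as in \eqref{eq:mild}, with $v'$ in place of $v_n$.
\end{definition}

For bounded symbols this is the same as \eqref{eq:mild}. When $H(\gamma)<\infty$, Lemmas \ref{lem:disorder} and \ref{lem:energy} show that $\Xi_vF$ is well defined and that $\norm Z_T<\infty$.

\begin{theorem}\label{thm:limit}
Suppose that Assumptions \ref{as:neuron}--\ref{as:disorder} hold and that $H(\gamma)<\infty$. Then there is a solution on $\gamma$ with coefficients $(K,\sigma,v)$. All such solutions have the same firing rate $F$.
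\end{theorem}

Let $\T$ be the closed subset of $L^2[0,T]$ consisting of the functions with values in $[\inf f,\sup f]$. Let $\Theta(\gamma)\in\cP(\T^{\Z^d})$ be the law of the rates $(F^j)_{j\in\Z^d}$ in Theorem \ref{thm:limit}. The following is our main result.

\begin{theorem}\label{thm:LDP}
Suppose that Assumptions \ref{as:neuron}--\ref{as:disorder} hold, let $F$ be given by \eqref{eq:model}, and define
\[
I(\mu)=\inf\{H(\gamma):H(\gamma)<\infty,\ \Theta(\gamma)=\mu\}.
\]
\begin{enumerate}
\item[(i)] $I$ has compact level sets. For almost every $\xi$, and every Borel set $A\subset\cP(\T^{\Z^d})$,
\[
-\inf_{A^\circ}I\le\liminf_{n\to\infty}\frac1N\log\PP\big(\hat\mu^n(F)\in A\big)\le\limsup_{n\to\infty}\frac1N\log\PP\big(\hat\mu^n(F)\in A\big)\le-\inf_{\bar A}I .
\]
\item[(ii)] The only zero of $I$ is $\mu_*=\Theta(\gamma_*)$. In particular $\hat\mu^n(F)\to\mu_*$ almost surely.
\item[(iii)] Every $\mu$ with $I(\mu)<\infty$ is balanced, meaning that $|V_l|^{-1}\sum_{j\in V_l}F^j_t\to r$ in $L^2(dt\otimes\mu)$ as $l\to\infty$. For almost every $\xi$ and every $\delta>0$,
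\begin{equation}\label{eq:super}
\lim_{n\to\infty}\frac1N\log\PP\Big(\int_0^T\Big|\frac1N\sum_{j\in V_n}F^j_t-r\Big|^2dt\ge\delta\Big)=-\infty .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
The network is not assumed to start in balance, since $f(U_{ini})$ may differ from $r$. The population rate then moves to $r$ in a time that vanishes as $n\to\infty$. This is one reason for using $L^2[0,T]$ in place of the uniform topology.
\end{remark}

\begin{remark}
Let $\psi$ be the symbol defined in Section \ref{sec:assumptions}; it acts as a discrete, possibly long-range, Laplacian. The symbols $\psi K$ and $\psi\sigma$ are bounded, and \eqref{eq:weak} gives
\[
\psi U=\psi Y+\psi\sigma Z-\psi K\cL G .
\]
Thus voltage differences obey the original equation. The voltage common to all neurons acts as a Lagrange multiplier for the constraint $\norm G_{K,T}<\infty$.

Balance does not freeze the individual neurons. Suppose that $f$ is strictly increasing and $\sigma\not\equiv0$. If $F\equiv r$ under $\mu_*$, then $U$ is constant and $\psi\sigma Z=-\psi Y$. This is impossible, because the right side is a Lipschitz function of $t$ with values in $L^2(\gamma_*)$ and the left side is not.
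\end{remark}

\subsection{Assumptions}\label{sec:assumptions}

The first assumption concerns the neurons and the summable interactions.

\begin{assumption}\label{as:neuron}
The function $f$ is bounded, nondecreasing and $L$-Lipschitz, and $\inf f<r<\sup f$. The map $\Lambda:\T^{\Z^d}\to L^2[0,T]$ satisfies $\sup_x\norm{\Lambda(x)}_\infty<\infty$. There are $\kappa^k\ge0$ with $\kappa_*=\sum_k\kappa^k<\infty$ such that, for all $t\le T$,
\[
\norm{\Lambda(x)-\Lambda(y)}_{L^2[0,t]}\le\sum_{k\in\Z^d}\kappa^k\norm{x^k-y^k}_{L^2[0,t]} .
\]
\end{assumption}

By Minkowski's inequality and stationarity, any two fields of rates satisfy
\begin{equation}\label{eq:Lambda}
\norm{\Lambda(F)-\Lambda(F')}_t\le\kappa_*\norm{F-F'}_t .
\end{equation}

Let $q$ be a symmetric probability on $\Z^d$ whose support generates $\Z^d$, and let
\[
\psi(\theta)=\sum_kq^k(1-\cos k\cdot\theta),\qquad\text{so that}\qquad \psi h=h-\sum_kq^kh^k .
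\]
The symbol $\psi$ is continuous, is at most $2$, and vanishes only at $0$. No moment condition is placed on $q$. We ask the inhibition to be comparable to $1/\psi$, up to a cutoff that disappears as $n\to\infty$.

\begin{assumption}\label{as:kernel}
The symbols $K_n:\TT_n\to[0,\infty)$ satisfy
\[
\frac1{C_0(\psi+\tau_n)}\le1+K_n\le\frac{C_0}\psi
\]
for a constant $C_0\geq1$ and positive numbers $\tau_n\to0$. There is a continuous $K$ on $\TT^d\setminus\{0\}$ such that $\sup_{\TT_n\cap Q}|K_n-K|\to0$ for each compact $Q\subset\TT^d\setminus\{0\}$. We set $K(0)=\infty$.
\end{assumption}

The noise may be degenerate, and its spectral density may be unbounded or discontinuous at $0$.

\begin{assumption}\label{as:noise}
The symbols $\sigma_n:\TT_n\to[0,\infty)$ converge in the same sense to a continuous $\sigma$ on $\TT^d\setminus\{0\}$, and we set $\sigma(0)=0$. The variances $N^{-1}\sum_{\theta\in\TT_n}\sigma_n(\theta)^2$ are bounded in $n$. For each $\eta\in(0,1]$ there is $C_\eta$ such that $\sigma_n^2\le\eta K_n+C_\eta$ for all $n$.
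\end{assumption}

\begin{assumption}\label{as:disorder}
The profile $v_n$ is supported in $V_n$, and $v_n\to v$ in $\ell^2(\Z^d)$.
\end{assumption}

\section{Proofs}\label{sec:proofs}

We begin with a bound on the fluctuations of the weights, and with the screening lemma. These lead to a stability estimate, Proposition \ref{prop:stable}, which is the heart of the paper. We then apply it to networks of finite range. The letter $C$ denotes constants that depend only on the data of the model.

Subtracting a constant from $U$, $U_{ini}$ and $\Lambda$, and translating $f$ accordingly, we may assume that $f(0)=r$. Put $g=f-r$ and
\[
\Phi(u)=\int_0^ug,\qquad\Phi^*(y)=\sup_{u\in\R}\big(uy-\Phi(u)\big).
\]
Both functions are convex and nonnegative. Fix $b>0$ with $\inf g<-b<b<\sup g$. Then $\Phi^*$ is bounded on $[-b,b]$, and $ug(u)\ge b|u|-C$. Also $\Phi^*(g(u))=ug(u)-\Phi(u)\le C|u|$. The bound $\Phi(u+w)\le\Phi(u)+g(u)w+Lw^2/2$ gives, after optimising over $w$,
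\begin{equation}\label{eq:convex}
\frac1{2L}\big(g(u)-z\big)^2\le\Phi^*(z)-\Phi^*(g(u))+u\big(g(u)-z\big),\qquad u,z\in\R .
\end{equation}

The operator $\cL$ commutes with symbols and has norm at most $1$ on $L^2[0,t]$. If $A\ge0$ and $\norm h_{A,t}<\infty$, then $z=\sqrt A\cL h$ satisfies $\dot z+z=\sqrt Ah$ and $z_0=0$. Therefore
\begin{equation}\label{eq:passive}
\ip{\sqrt A\cL h,\sqrt Ah}_t=\tfrac12\norm{z_t}^2+\norm z_t^2\ge0 .
\end{equation}
We abbreviate $\ip{\sqrt Ah,\sqrt Ah'}$ to $\ip{Ah,h'}$.

\subsection{The Fluctuations of the Weights}

The operator $\Xi_c$ need not be bounded on $L^2$ when $c$ is only square-summable. On bounded fields it is Lipschitz up to a logarithm. It is essential that the field may depend on $\xi$.

\begin{lemma}\label{lem:disorder}
There is an absolute constant $C_*$ such that the inequality
\begin{equation}\label{eq:D}
\norm{\Xi_ch}\le C_*|c|_2\big(\lambda\norm h+e^{-\lambda}\norm h_\infty\big)\qquad\text{for all $\lambda\ge1$ and all bounded $h$}
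\end{equation}
holds in each of the following cases.
\begin{enumerate}
\item[(i)] On the torus $V_n$ with $c=c_n$, for almost every $\xi$ and all large $n$. Here $(c_n)$ is any given sequence of profiles with $c_n$ supported in $V_n$.
\item[(ii)] On any $\gamma$ with $H(\gamma)<\infty$, for every $c\in\ell^2(\Z^d)$. The series defining $\Xi_ch$ then converges in $L^2(\gamma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We may take $|c|_2=1$. Let $A\subset V_n$ have $p\ge1$ elements. The variables $X_j=(\Xi_c1_A)^j$ are independent. By Hoeffding's lemma they are sub-Gaussian with variance parameters $s_j=\sum_k|c^k|^21_A(j+k)$, where $s_j\le1$ and $\sum_js_j=p$. Hence the mean of $e^{X_j^2/4}$ is at most $(1-s_j/2)^{-1/2}\le e^{s_j/2}$, and
\[
\gamma_*\Big(\sum_jX_j^2>20p\log\frac{eN}p\Big)\le e^{p/2}\Big(\frac{eN}p\Big)^{-5p}.
\]
There are at most $(eN/p)^p$ such sets, and $(eN/p)^{-3p}\le N^{-3}$. Summing over $p\le N$ gives a probability at most $N^{-2}$. By the Borel--Cantelli lemma, almost surely for all large $n$,
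\[
\norm{\Xi_c1_A}^2\le20\,a\log(e/a)\le20\,(4\lambda a+e^{-4\lambda}),\qquad a=|A|/N,
\]
for all $A\subset V_n$ and all $\lambda\geq1$. The second inequality is the tangent line bound at $a=e^{-4\lambda}$.

Let $0\le h\le1$, and let $a_y$ be the proportion of sites at which $h>y$. Since $\int_0^1ya_y\,dy=\norm h^2/2$, the Cauchy--Schwarz inequality on $[e^{-2\lambda},1]$ gives $\int_0^1\sqrt{a_y}\,dy\le e^{-2\lambda}+\sqrt\lambda\norm h$. Writing $h=\int_0^11_{\{h>y\}}dy$, we obtain
\[
\norm{\Xi_ch}\le C\Big(\sqrt\lambda\int_0^1\sqrt{a_y}\,dy+e^{-2\lambda}\Big)\le C\big(\lambda\norm h+e^{-\lambda}\big).
\]
A general $h$ is treated by scaling and splitting into positive and negative parts.

(ii) First let $c$ have finite support. Let $x_n$ and $y_n$ be the root mean squares over $j\in V_n$ of $(\Xi_ch)^j$ and of $h^j$. By stationarity their norms in $L^2(\gamma)$ are $\norm{\Xi_ch}$ and $\norm h$. The law of $\xi$ under $\gamma$ is the same as under $\gamma_*$, so (i) applies $\gamma$-almost surely to the vector $(h^j)_{j\in V_n}$. Periodising this vector changes $(\Xi_ch)^j$ at only $O(n^{d-1})$ sites, by bounded amounts. So the positive part of
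\[
x_n-C_*|c|_2\big(\lambda y_n+e^{-\lambda}\norm h_\infty\big)
\]
tends to $0$ almost surely and boundedly. Taking norms in $L^2(\gamma)$ gives \eqref{eq:D}. In particular $c\mapsto\Xi_ch$ is bounded from $\ell^2$ to $L^2(\gamma)$, and the general case follows by density.
\end{proof}

\subsection{Screening}

For $0<\epsilon\le1$ define the symbols
\[
\rho=\rho_\epsilon=\frac\epsilon{\epsilon+\psi},\qquad D=1-\rho^2,\qquad\text{so that}\qquad0\le D\le\min\Big(1,\frac{2\psi}\epsilon\Big).
\]
Since $\rho=\frac\epsilon{1+\epsilon}\sum_{l\ge0}\big(\frac{1-\psi}{1+\epsilon}\big)^l$ and $1-\psi$ is the transform of $q$, the coefficients $\rho^k$ form a symmetric probability on $\Z^d$.

The filtered field $DG$ has finite energy for the kernel $1/\psi$. However, it can leave the range of $g$, and then $\Phi^*(DG)$ is infinite. The next lemma repairs this at a small cost.

\begin{lemma}\label{lem:screen}
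Let $G$ be a field with values in $[\inf g,\sup g]$. Put $\bar G=\rho G$ and
\[
w=\frac b{b+|\bar G|},\qquad\widehat G=\sum_k\rho^kw^k\big(G-\bar G^k\big),\qquad E=\widehat G-DG .
\]
Then $|\widehat G|\le2\norm g_\infty$, and, with $C$ independent of $\epsilon$ and $\gamma$,
\begin{equation}\label{eq:screen}
\int\Phi^*(\widehat G)\,d\gamma\le\int\Phi^*(G)\,d\gamma+C\norm{\bar G},\qquad\norm E_{1/\psi}\le C\epsilon^{-1/2}\norm{\bar G}.
\end{equation}
In particular $\norm{\widehat G}_{1/\psi}\le C\epsilon^{-1/2}$ and $\norm{G-\widehat G}\le C\epsilon^{-1/2}\norm{\bar G}$.
\end{lemma}

\begin{proof}
The bound on $|\widehat G|$ is immediate. With $\zeta=-b\operatorname{sgn}\bar G$ we have $-w\bar G=(1-w)\zeta$. So
\[
\widehat G=\sum_k\rho^k\big(w^kG+(1-w^k)\zeta^k\big)
\]
is a convex combination of $G$ and of points of $[-b,b]$. Since $\Phi^*\ge0$ and $1-w\le|\bar G|/b$, convexity gives $\Phi^*(\widehat G)\le\Phi^*(G)+C\sum_k\rho^k|\bar G^k|$. Integration proves the first inequality in \eqref{eq:screen}.

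For $h\in L^2(\gamma)$ let $\Gamma(G,h)=\rho(Gh)-(\rho G)(\rho h)$. At each point of $\Omega$ this is the covariance of the sequences $(G^k)$ and $(h^k)$ under the probability $(\rho^k)$. We have $\widehat G=G\,(\rho w)-\rho(w\bar G)$, and $\rho$ is self-adjoint. Hence
\[
\ip{\widehat G,h}=\int w\,\Gamma(G,h)\,d\gamma,\qquad\ip{DG,h}=\int\Gamma(G,h)\,d\gamma .
\]
Now $|\Gamma(G,h)|\le\norm g_\infty\Gamma(h,h)^{1/2}$ and $\int\Gamma(h,h)\,d\gamma=\norm h_D^2$. Subtracting the two identities gives
\[
|\ip{E,h}|\le C\norm{\bar G}\,\norm h_D\le C\epsilon^{-1/2}\norm{\bar G}\,\norm h_\psi .
\]
Take $h=(\psi+\delta)^{-1}E$. This yields $\norm E_{1/(\psi+\delta)}\le C\epsilon^{-1/2}\norm{\bar G}$, and we let $\delta\downarrow0$. The last two assertions follow from $D^2/\psi\le2/\epsilon$, from $G-\widehat G=\rho\bar G-E$, and from $\psi\le2$.
\end{proof}

\subsection{Stability with Respect to the Kernel}

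Replace $C_0$ by $2C_0$ and $C_\eta$ by $C_\eta+1$, once and for all. For $m\ge1$ let $\cC_m$ be the class of triples $(K',\sigma',v')$, with $K'$ and $\sigma'$ nonnegative symbols, such that
\begin{gather}
\frac1{C_0(\psi+1/m)}\le1+K'\le\frac{C_0}\psi,\qquad\sigma'^2\le\eta K'+C_\eta\quad\text{for all }\eta\in(0,1],\label{eq:class1}\\
|K'-K|+|\sigma'-\sigma|\le\frac1m\quad\text{on }\{\psi\ge1/m\},\qquad|v'-v|_2\le\frac1m .\label{eq:class2}
\end{gather}
On the torus these conditions are imposed only on $\TT_n$. The classes decrease with $m$. The limit $(K,\sigma,v)$ belongs to all of them, and $(K_n,\sigma_n,v_n)\in\cC_m$ for large $n$. Two kernels in $\cC_m$ may differ by an arbitrarily large amount near $\theta=0$.

\begin{proposition}\label{prop:stable}
For all $R,\delta>0$ there is an $m$ with the following property. Let $U_+$ and $U_-$ be solutions on the same stationary $\gamma$, with coefficients $(K_\pm,\sigma_\pm,v_\pm)\in\cC_m$. Suppose that \eqref{eq:D} holds on $\gamma$ for the profiles $v_+$, $v_-$ and $v_+-v_-$, and that
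\[
\norm Z_T\le R,\qquad\norm{G_\pm}_{K_\pm,T}\le R .
\]
Then $\norm{F_+-F_-}_T\le\delta$.
\end{proposition}

\begin{proof}
Let $\Delta=G_+-G_-=F_+-F_-$. In this proof $C$ may depend on $R$. We write $o(1)$ for quantities that tend to $0$ as $m\to\infty$, uniformly over $t\le T$ and over all $\gamma$, coefficients and solutions as in the statement. By \eqref{eq:class1},
\begin{equation}\label{eq:apriori}
\norm{G_\pm}_{1/(\psi+1/m),T}\le C,\qquad K_\pm+\sigma_\pm^2\le C/\psi .
\end{equation}

\medskip\noindent\textit{Step 1: Choice of the screening scale.}
Let $\epsilon$ range over the powers of $2$ in $[m^{-1/4},1]$. Then
\[
\Big(\psi+\frac1m\Big)\sum_\epsilon\frac\epsilon{(\epsilon+\psi)^2}\le\sum_\epsilon\min\Big(\frac\epsilon\psi,\frac\psi\epsilon\Big)+\sum_\epsilon\frac1{m\epsilon}\le6 .
\]
With \eqref{eq:apriori} this gives $\sum_\epsilon\epsilon^{-1}\big(\norm{\rho_\epsilon G_+}_T^2+\norm{\rho_\epsilon G_-}_T^2\big)\le C$. The number of terms is of order $\log m$, so one of them is $o(1)$. Fix this $\epsilon$, and apply Lemma \ref{lem:screen} to $G_+$ and $G_-$ at each time. We obtain $\widehat G_\pm=DG_\pm+E_\pm$ with
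\begin{equation}\label{eq:small}
\norm{\rho G_\pm}_T+\norm{E_\pm}_{1/\psi,T}+\norm{G_\pm-\widehat G_\pm}_T=o(1).
\end{equation}

\medskip\noindent\textit{Step 2: Testing each solution against the other.}
Apply \eqref{eq:convex} with $u=U_\pm$ and $z=\widehat G_\mp$, integrate over $[0,t]\times\Omega$, and add the two inequalities. The terms $\Phi^*(G_\pm)$ are integrable because $U_\pm\in L^1$. By \eqref{eq:screen} and \eqref{eq:small},
\begin{equation}\label{eq:tested}
\frac1L\norm\Delta_t^2\le\sum_\pm\ip{U_\pm,G_\pm-\widehat G_\mp}_t+o(1).
\end{equation}
The field $(G_\pm-\widehat G_\mp)1_{[0,t]}$ is bounded. It has finite $K_\pm$-energy because $\norm{\widehat G_\mp}_{1/\psi,T}<\infty$. We may therefore expand the right side of \eqref{eq:tested} using \eqref{eq:weak}. By \eqref{eq:apriori} and \eqref{eq:small},
\[
|\ip{Z,\sigma_\pm E_\mp}_t|+|\ip{K_\pm\cL G_\pm,E_\mp}_t|\le C\norm{E_\mp}_{1/\psi,T}=o(1).
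\]
So $\widehat G_\mp$ may be replaced by $DG_\mp$ in the noise and inhibition terms. In the remaining term it may be replaced by $G_\mp$, since $\norm{Y_\pm}_T\le C$ by \eqref{eq:D}. Thus
\begin{equation}\label{eq:three}
\frac1L\norm\Delta_t^2\le\ip{Y_+-Y_-,\Delta}_t+\sum_\pm\ip{Z,(\sigma_\pm-D\sigma_\mp)G_\pm}_t-\sum_\pm\ip{K_\pm\cL G_\pm,G_\pm-DG_\mp}_t+o(1).
\end{equation}

\medskip\noindent\textit{Step 3: The noise and the inhibition.}
Write $\sigma_\pm-D\sigma_\mp=\rho^2\sigma_\pm+D(\sigma_\pm-\sigma_\mp)$. For every $\eta\in(0,1]$,
\[
\norm{\rho^2\sigma_\pm G_\pm}_T^2\le\eta R^2+C_\eta\norm{\rho G_\pm}_T^2,
\]
so the left side is $o(1)$. The symbol $D|\sigma_+-\sigma_-|$ is at most $2/m$ on $\{\psi\ge1/m\}$. Elsewhere it is at most $C\sqrt\psi/\epsilon\le Cm^{-1/4}$. The noise term in \eqref{eq:three} is therefore $o(1)$.

For the inhibition, use \eqref{eq:passive} first with $A=K_\pm(1-D)$ and then with $A=K_+D$:
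\begin{align*}
-\sum_\pm\ip{K_\pm\cL G_\pm,G_\pm-DG_\mp}_t&\le-\sum_\pm\ip{K_\pm D\cL G_\pm,G_\pm-G_\mp}_t\\
&=-\ip{K_+D\cL\Delta,\Delta}_t+\ip{(K_-D-K_+D)\cL G_-,\Delta}_t\\
&\le C\norm{(K_-D-K_+D)G_-}_T .
\end{align*}
The symbol $|K_-D-K_+D|$ is at most $2/m$ on $\{\psi\ge1/m\}$, and at most $C/\epsilon\le Cm^{1/4}$ everywhere. By \eqref{eq:apriori}, the time-integrated spectral measure of $G_-$ gives mass at most $C/m$ to $\{\psi<1/m\}$. So the last norm is at most $Cm^{-1/4}$. Returning to \eqref{eq:three}, we have shown that
\begin{equation}\label{eq:key}
\norm\Delta_t^2\le C\norm{Y_+-Y_-}_t^2+o(1),\qquad t\le T .
\end{equation}

\medskip\noindent\textit{Step 4: An Osgood argument.}
Let $x(s)=\norm{\Delta_s}$ for $s\le T$ and $x(s)=0$ for $s>T$. Fix $\lambda\ge1$. In this step $o(1)$ may depend on $\lambda$, but $C$ does not. We have $\Xi_{v_+}F_+-\Xi_{v_-}F_-=\Xi_{v_+}\Delta+\Xi_{v_+-v_-}F_-$. So \eqref{eq:Lambda}, \eqref{eq:D} and \eqref{eq:class2} give
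\[
\norm{(Y_+-Y_-)_s}\le C\norm\Delta_s+C\lambda\int_0^sx+Ce^{-\lambda}+o(1).
\]
Suppose that $\norm\Delta_{t_0}=o(1)$ for some $t_0<T$, as is the case for $t_0=0$. Let $X(t)=\int_{t_0}^tx^2$. By \eqref{eq:key},
\[
X(t)\le C\int_{t_0}^t\Big[X(s)+\lambda^2\Big(\int_{t_0}^sx\Big)^2\Big]ds+Ce^{-2\lambda}+o(1)
\]
for $t_0\le t\le T$. This remains true for $t>T$, where $X$ is constant. Multiply by $2ae^{-2a(t-t_0)}$, with $a>0$, and integrate over $t\ge t_0$. With $P=\int_{t_0}^\infty e^{-2a(s-t_0)}x(s)^2ds$, Fubini's theorem and Young's convolution inequality give
\[
P\le C\Big(\frac1{2a}+\frac{\lambda^2}{a^2}\Big)P+Ce^{-2\lambda}+o(1).
\]
Take $a=C'\lambda$, where $C'$ is so large that the first term on the right is at most $P/2$. The constant $C'$ depends on neither $\lambda$ nor $t_0$. Then
\[
X\Big(t_0+\frac1{2C'}\Big)\le e^\lambda P\le Ce^{-\lambda}+o(1).
\]
Let $m\to\infty$ and then $\lambda\to\infty$. This shows that $\norm\Delta_{t_1}=o(1)$ for $t_1=\min(T,t_0+1/(2C'))$. Finitely many repetitions reach $T$.
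\end{proof}

\subsection{Networks of Finite Range}

\begin{lemma}\label{lem:finite}
There are triples $(K_{(m)},\sigma_{(m)},v_{(m)})\in\cC_m$, $m\ge1$, such that $K_{(m)}$ and $\sigma_{(m)}$ are trigonometric polynomials, $v_{(m)}$ has finite support, and $\sup_m\int\sigma_{(m)}^2d\theta<\infty$.

For every $\omega\in\Omega$, equation \eqref{eq:mild} on $\Z^d$ with these coefficients has a unique solution $(U_{(m)}^j(\omega))_{j\in\Z^d}$. It commutes with the shifts, and each $U_{(m)}^j$ is continuous from $\Omega$ to $L^2[0,T]$.
\end{lemma}

\begin{proof}
Let $\chi$ be a continuous symbol with values in $[0,1]$, equal to $1$ on $\{\psi\ge1/m\}$ and to $0$ on $\{\psi\le1/(2m)\}$. Choose $M\ge m$ with $K\le M$ on $\{\psi\ge1/(2m)\}$. The symbols $\min(K,M)$ and $\chi\sigma$ are continuous on $\TT^d$. They agree with $K$ and $\sigma$ on $\{\psi\ge1/m\}$, and they satisfy \eqref{eq:class1} with the original constants.

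Let $K_{(m)}$ and $\sigma_{(m)}$ be their Fej\'er means of sufficiently high order. These are even and nonnegative, and they satisfy \eqref{eq:class1}, with the enlarged constants, and \eqref{eq:class2}. Moreover $\int\sigma_{(m)}^2\le\int\sigma^2$, which is finite by Assumption \ref{as:noise} and Fatou's lemma. Let $v_{(m)}$ be a truncation of $v$.

Fix $\omega$. Consider the map of $\T^{\Z^d}$ to itself that sends $F$ to $f$ applied to the right side of \eqref{eq:mild}. Let $d_t=\sup_j\norm{F^j-F'^j}_{L^2[0,t]}$. The images of $F$ and $F'$ are at squared distance at most $C_m\int_0^td_s^2\,ds$, where $C_m$ does not depend on $\omega$. So the iterates starting from $F\equiv r$ converge to the unique fixed point, uniformly in $\omega$. Each iterate commutes with the shifts. Each is continuous in $\omega$, because the sums in \eqref{eq:mild} are finite and $\Lambda$ is continuous in the product topology. These properties pass to the limit, and to $U$ by \eqref{eq:mild}.
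\end{proof}

For periodic $\omega$ and large $n$, this solution is the solution of \eqref{eq:model} with the coefficients of Lemma \ref{lem:finite}. Write $F_{(m)}=f(U_{(m)})$ and $G_{(m)}=F_{(m)}-r$. Let $\Theta_m(\gamma)$ be the law of $(F^j_{(m)})_j$ under $\gamma$. The map $\Theta_m$ is continuous on $\cP(\Omega)$.

We use the conditional form of the process-level LDP for independent variables.

\begin{theorem}[Comets \cite{Comets}]\label{thm:Comets}
For almost every $\xi$, the laws under $\PP$ of $\hat\mu^n(\xi,B)$ satisfy an LDP on $\cP(\Omega)$ with speed $N$ and good rate function $H$.
\end{theorem}

Define the energy of a solution with coefficients $(K',\sigma',v')$ by
\[
\cE=\norm G_{K',T}^2+\norm U_{L^1(dt\otimes\gamma)}+\norm Z_T^2 .
\]
Let $\cE_m(\gamma)$ be the energy of $U_{(m)}$ on $\gamma$.

\begin{lemma}\label{lem:energy}
There are constants $c,C>0$, independent of $m$, such that the following hold.
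\begin{enumerate}
\item[(i)] For almost every $\xi$, every $m$ and all large $n$, we have $\E\,e^{cN\cE}\le e^{CN}$, both for the solution of \eqref{eq:model} and for $U_{(m)}$ on the torus.
\item[(ii)] $\cE_m(\gamma)\le C(1+H(\gamma))$ whenever $H(\gamma)<\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) In both cases, for large $n$, the coefficients $(K',\sigma',v')$ lie in $\cC_1$ and the noise variance per neuron is at most $C$. By Lemma \ref{lem:disorder}, $\norm{\Xi_{v'}F_t}\le C$. The function $\Phi$ has an $L$-Lipschitz derivative, so It\^o's formula, applied to mollifications of $\Phi$, gives
\[
0\le\sum_{j\in V_n}\Phi(U^j_T)\le CN-N\ip{U,G}_T-N\norm G_{K',T}^2+\mathcal M_T .
\]
Here $\mathcal M$ is a continuous martingale starting at $0$, with quadratic variation
\[
[\mathcal M]_T=N\norm{\sigma'G}_T^2\le N\big(\norm G_{K',T}^2+C\big),
\]
by \eqref{eq:class1} with $\eta=1$. Since $ug(u)\ge b|u|-C$,
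\[
N\Big(b\norm U_{L^1}+\tfrac12\norm G_{K',T}^2\Big)\le CN+\mathcal M_T-\tfrac12[\mathcal M]_T .
\]
The exponential of the right side has mean at most $e^{CN}$. Also $N\norm Z_T^2$ is a sum of $N$ independent copies of $\int_0^TZ_t^2dt$, which has a finite exponential moment. The Cauchy--Schwarz inequality combines the two bounds.

(ii) The energy $\cE_m(\gamma)$ is the integral against $\gamma$ of
\[
\int_0^T\Big(\sum_kK_{(m)}^kG_{(m),t}^0G_{(m),t}^k+|U_{(m),t}^0|+Z_t^2\Big)dt .
\]
This function on $\Omega$ is continuous and bounded below. So $\cE_m$ extends to a lower semicontinuous function on $\cP(\Omega)$. Fix a $\xi$ for which (i) and Theorem \ref{thm:Comets} hold. The lower bound in Varadhan's lemma \cite[Lemma 4.3.4]{DZ}, applied to truncations of $c\cE_m$, gives $c\cE_m(\gamma)-H(\gamma)\le C$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:limit} and \ref{thm:LDP}}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
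By Lemma \ref{lem:disorder}, \eqref{eq:D} holds on $\gamma$ for all profiles. The limit coefficients lie in every $\cC_m$, so uniqueness of $F$ follows from Proposition \ref{prop:stable}.

For existence, Lemma \ref{lem:energy}(ii) and Proposition \ref{prop:stable} show that $(G_{(m)})$ is a Cauchy sequence for $\norm\cdot_T$, uniformly on the level sets of $H$. Let $G$ be its limit, and let $F=G+r$. Then
\begin{equation}\label{eq:uniform}
\lim_{m\to\infty}\ \sup_{\gamma:H(\gamma)\le a}\norm{F_{(m)}-F}_T=0\qquad\text{for every }a<\infty .
\end{equation}
For $m\ge l$, \eqref{eq:class1} gives $\norm{G_{(m)}}_{1/(\psi+1/l),T}^2\le C(1+H(\gamma))$. Let $m\to\infty$ and then $l\to\infty$ to obtain
\begin{equation}\label{eq:finiteenergy}
\norm G_{1/\psi,T}^2\le C(1+H(\gamma)).
\end{equation}
In particular $\norm G_{K,T}<\infty$. Let $Y$ be built from $F$ and $v$ as in \eqref{eq:mild}. By \eqref{eq:Lambda} and \eqref{eq:D}, $\norm{Y_{(m)}-Y}_T\to0$.

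We next construct the voltage. The sequence $(U_{(m)})$ is bounded in $L^1$. Pass to a subsequence along which $G_{(m)}\to G$ almost everywhere. By the theorem of Koml\'os \cite{Komlos}, a further subsequence of $(U_{(m)})$ has Ces\`aro means that converge almost everywhere to some $U\in L^1$.

We claim that $g(U)=G$ at each point where both convergences hold. If $g(U)>G$ there, then $g(U-\delta)>G$ for some $\delta>0$. Since $g$ is nondecreasing, $U_{(m)}<U-\delta$ for all large $m$ in the subsequence. This contradicts the Ces\`aro convergence. The case $g(U)<G$ is the same.

It remains to verify \eqref{eq:weak}. We have $\psi\sigma_{(m)}^2\le C$ and $\psi K_{(m)}^2\le C_0K_{(m)}$. So \eqref{eq:mild} and Lemma \ref{lem:energy}(ii) give
\[
\tfrac12\sum_kq^k\norm{U_{(m)}^k-U_{(m)}^0}_T^2=\norm{U_{(m)}}_{\psi,T}^2\le C(1+H(\gamma)).
\]
The Ces\`aro means of $U_{(m)}^k-U_{(m)}^0$ are thus bounded in $L^2(q\otimes dt\otimes\gamma)$ and converge almost everywhere. Hence they converge in $L^1(q\otimes dt\otimes\gamma)$. It follows that the Ces\`aro means of $\psi U_{(m)}$ converge to $\psi U$ in $L^1$. The symbols $\psi K_{(m)}$ and $\psi\sigma_{(m)}$ converge pointwise and boundedly to $\psi K$ and $\psi\sigma$. Passing to the limit in \eqref{eq:mild} therefore proves \eqref{eq:weak} for every $h=\psi h'$ with $h'$ bounded.

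Now let $h$ be bounded with $\norm h_{K,T}<\infty$. The field $h-\rho_\epsilon h=\psi(\epsilon^{-1}\rho_\epsilon h)$ has the form just treated, and it is bounded by $2\norm h_\infty$. The time-integrated spectral measure of $h$ has no mass at $0$, so $\norm{\rho_\epsilon h}_{1+K,T}\to0$ as $\epsilon\to0$. Both sides of \eqref{eq:weak} pass to the limit, the left side by dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:LDP}]
(i) Choose $p^j>0$ with $\sum_jp^j=1$. The metric $\sum_jp^j\norm{x^j-y^j}_{L^2[0,T]}$ on $\T^{\Z^d}$ is bounded, so the associated $1$-Wasserstein distance $\mathsf d$ metrises weak convergence. If $F$ and $F'$ are fields of rates on the same stationary $\gamma$, their laws are at distance at most $\norm{F-F'}_T$. By \eqref{eq:uniform}, the continuous maps $\Theta_m$ therefore converge to $\Theta$ uniformly on the level sets of $H$.

Fix $\xi$ for which Theorem \ref{thm:Comets} and Lemma \ref{lem:energy}(i) hold, and for which Lemma \ref{lem:disorder}(i) holds for the countably many sequences $(v_n)_n$, $(v_{(m)})_n$ and $(v_n-v_{(m)})_n$. Let $\gamma_n=\hat\mu^n(\xi,B)$. Given $R$ and $\delta$, take any $m$ at least as large as that of Proposition \ref{prop:stable}. For large $n$, the proposition applies on $\gamma_n$ to the solution of \eqref{eq:model} and to $U_{(m)}$, unless one of their energies exceeds $R^2$. By Lemma \ref{lem:energy}(i),
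\[
\PP\Big(\mathsf d\big(\hat\mu^n(F),\Theta_m(\gamma_n)\big)>\delta\Big)\le2e^{(C-cR^2)N}.
\]
Since $R$ is arbitrary,
\[
\lim_{m\to\infty}\limsup_{n\to\infty}\frac1N\log\PP\Big(\mathsf d\big(\hat\mu^n(F),\Theta_m(\gamma_n)\big)>\delta\Big)=-\infty .
\]
This estimate, the uniform convergence of $\Theta_m$, and Theorem \ref{thm:Comets} are the hypotheses of the extended contraction principle \cite[Theorem 4.2.23]{DZ}. Its conclusion is the LDP with the good rate function $I$.

(ii) The map $\Theta$ is continuous on the compact level sets of $H$. So the infimum defining $I(\mu)$ is attained when it is finite, and $I(\mu)=0$ exactly when $\mu=\Theta(\gamma_*)$. Almost sure convergence follows from the upper bound and the Borel--Cantelli lemma.

(iii) If $I(\mu)<\infty$, then by \eqref{eq:finiteenergy} the spectral measure of $F_t-r$ has no mass at $0$ for almost every $t$. The mean ergodic theorem shows that $\mu$ is balanced. In particular $\int x^0\,d\mu(x)=r$ in $L^2[0,T]$. The map $\mu\mapsto\int x^0\,d\mu(x)$ is Lipschitz for $\mathsf d$. So the event in \eqref{eq:super} says that $\hat\mu^n(F)$ lies in a closed set on which $I=\infty$.
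\end{proof}

\section{Cancellation of Correlations and the Need for Square-Summability}\label{sec:further}

This section contains two complements to the LDP. The first says that inhibition cancels the large-scale correlations of the noise, an effect predicted in \cite{Renart,Tetzlaff}. Let $Q^j=\int_0^TF^j_t\,dt$ be the total activity of neuron $j$.

\begin{theorem}\label{thm:hyper}
Suppose that Assumptions \ref{as:neuron}--\ref{as:noise} hold and that $v_n=0$. There is a constant $C$ such that, for all finitely supported $\phi:\Z^d\to\R$,
\[
\Var_{\mu_*}\Big(\sum_j\phi^jQ^j\Big)\le C\sum_{j,k\in\Z^d}q^k\big(\phi^{j+k}-\phi^j\big)^2 .
\]
In particular the activity is hyperuniform: $\Var_{\mu_*}\big(\sum_{j\in V_l}Q^j\big)=o(|V_l|)$ as $l\to\infty$.
\end{theorem}

\begin{proof}
Work on the torus, and let $M=(1+K_n)^{-1}$. Then $M\le1$, $MK_n=1-M$ and $M\sigma_n^2\le C$. Compare the solutions of \eqref{eq:model} driven by $B+\int_0^\cdot p_s\,ds$ and by $B$, where $\norm p_T<\infty$. Let $u$, $\Delta$ and $\ell$ be the differences of their voltages, their rates and their terms $\Lambda$. Then $u_0=0$ and
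\begin{equation}\label{eq:difference}
\dot u=-u+\ell-K_n\Delta+\sigma_np .
\end{equation}
Pair this equation with $Mu$. Since $\ip{u,\Delta}\ge\norm\Delta^2/L$, and by \eqref{eq:Lambda},
\[
\tfrac12\norm{u_t}_M^2+\frac1L\norm\Delta_t^2\le\ip{Mu,\ell+\Delta+\sigma_np}_t\le C\norm u_{M,t}\big(\norm\Delta_t+\norm p_t\big).
\]
The inequalities of Young and Gronwall give $\sup_t\norm{u_t}_M+\norm\Delta_T\le C\norm p_T$. Integrating \eqref{eq:difference},
\[
(1+K_n)\int_0^T\Delta_t\,dt=-u_T+\int_0^T(-u+\ell+\Delta+\sigma_np)_t\,dt .
\]
Taking $\norm\cdot_M$ of both sides shows that $\norm{\int_0^T\Delta_t\,dt}_{1+K_n}\le C\norm p_T$.

The Cameron--Martin norm of the perturbation is $\sqrt N\norm p_T$. So $\sum_j\phi^jQ^j$ is Lipschitz in Cameron--Martin directions, with constant $C\sqrt N\norm\phi_M$. The Gaussian Poincar\'e inequality and Assumption \ref{as:kernel} give
\[
\Var\Big(\sum_j\phi^jQ^j\Big)\le CN\norm\phi_M^2\le CN\norm\phi_{\psi+\tau_n}^2 .
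\]
As $n\to\infty$, $N\norm\phi_{\psi+\tau_n}^2\to\frac12\sum_{j,k}q^k(\phi^{j+k}-\phi^j)^2$. Because $v_n=0$, the law of $F$ is invariant under shifts of the torus. It therefore equals $\E\hat\mu^n(F)$, which tends to $\mu_*$ by Theorem \ref{thm:LDP}. This proves the inequality.

For $\phi=1_{V_l}$, the quantity $|V_l|^{-1}\sum_j(\phi^{j+k}-\phi^j)^2$ is at most $2$ and tends to $0$ for each $k$. The last assertion follows by dominated convergence.
\end{proof}

The second result concerns Assumption \ref{as:disorder}. The rates depend on the weights, so one might hope that they adapt to cancel large fluctuations of the weights, as they cancel the large mean. We show that positive rates cannot do so. For the solution of \eqref{eq:model} let
\[
\mathcal V_n(t)=\norm{\psi U_t}^2=\frac1N\sum_{j\in V_n}\Big|U^j_t-\sum_kq^kU^{j+k}_t\Big|^2\le\frac4N\sum_{j\in V_n}|U^j_t|^2 .
\]

\begin{theorem}\label{thm:sharp}
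Suppose that Assumptions \ref{as:neuron}--\ref{as:noise} hold, and let $0<t\le T$.
\begin{enumerate}
\item[(i)] If Assumption \ref{as:disorder} holds, then $\sup_n\E\,\mathcal V_n(t)<\infty$ for almost every $\xi$.
\item[(ii)] Suppose instead that $\sup_{n,k}|v_n^k|<\infty$ and $|v_n|_2\to\infty$. Suppose also that $\inf f>0$, and that $\xi^{0,0}$ is symmetric with nonzero variance. Then $\mathcal V_n(t)\to\infty$ in $\gamma_*$-probability.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $h=(\cL F)_t$. The symbols $\psi K_n$ and $\psi\sigma_n$ are uniformly bounded, so \eqref{eq:mild} gives
\begin{equation}\label{eq:remainder}
\norm{\psi U_t+\psi\Xi_{v_n}h}\le C(1+\norm{Z_t}).
\end{equation}
The right side has a bounded second moment. Part (i) now follows from Lemma \ref{lem:disorder}.

For (ii), regard $X=\Xi_{v_n}/|v_n|_2$ as an $N\times N$ matrix. Consider the symmetric $2N\times2N$ matrix with off-diagonal blocks $X$ and $X^*$. Its entries above the diagonal are independent, centred and uniformly $o(1)$, and in every row their variances sum to $\Var\xi^{0,0}$. Under these conditions the mean spectral distribution converges to a semicircle law; this is Wigner's moment computation, and is a special case of \cite{GNT}. That law has no atom at $0$. So the expected proportion of singular values of $X$ in $[0,\delta]$ vanishes when $n\to\infty$ and then $\delta\to0$. The same is true of the proportion of $\theta\in\TT_n$ with $\psi(\theta)\le\delta$.

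Let $A=\psi X$, and let $\Pi$ be the spectral projection of $A^*A$ on $[0,\delta^4]$. Suppose that $x\neq0$ is orthogonal to the right singular vectors of $X$ with singular value at most $\delta$, and that $Xx$ has no Fourier component in $\{\psi\le\delta\}$. Then $\norm{Ax}>\delta^2\norm x$. By counting dimensions, $\operatorname{rank}\Pi/N$ is at most the sum of the two proportions above.

The law of $A$ is unchanged when any column changes sign, so the off-diagonal entries of $\Pi$ have mean zero. Hence, for the constant vector $\mathbf 1$, the variables $\norm{\Pi\mathbf1}^2$ and $\operatorname{rank}\Pi/N$ have the same mean. Now $c_t\le h\le\sup f$, where $c_t=(1-e^{-t})\inf f>0$. Therefore, however $h$ depends on $\xi$,
\[
\norm{Ah}\ge\delta^2\norm{h-\Pi h}\ge\delta^2\ip{h-\Pi h,\mathbf1}\ge\delta^2\big(c_t-\norm{\Pi\mathbf1}\sup f\big).
\]
For small $\delta$ and large $n$ we thus have $\norm{\psi\Xi_{v_n}h}\ge\frac12c_t\delta^2|v_n|_2$, with probability as close to $1$ as we wish. Together with \eqref{eq:remainder} this proves (ii).
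\end{proof}

\section{An Application: A Network with Random Power-Law Inhibition and Long-Range Correlated Noise}\label{sec:example}

We now check the assumptions for the network described in the introduction. Let $d\in\{1,2,3\}$, and let $0<s<d$ with $s\ge d-2$. Put
\[
\beta=d-s\in(0,2],\qquad\psi_0(\theta)=1-\frac1d\sum_{i=1}^d\cos\theta_i,\qquad\psi=\psi_0^{\beta/2}.
\]
The power series of $1-(1-z)^{\beta/2}$ has nonnegative coefficients that sum to $1$, and its linear coefficient is positive. Take $z=1-\psi_0$, the transform of a step of the simple random walk. This shows that $\psi$ has the form required in Section \ref{sec:assumptions}. For constants $J,a_0>0$ and $s<\alpha<d$, define
\begin{equation}\label{eq:example}
K_n=\frac J{\psi+n^{-\beta}},\qquad\sigma_n^2=a_0\big(\psi_0+n^{-2}\big)^{-(d-\alpha)/2}.
\end{equation}

Assumption \ref{as:kernel} holds with $K=J/\psi$. The weights $K_n^k$ are positive, being a multiple of the Green function of a killed walk on the torus. Extend $K_n$ to a step function on $\TT^d$, constant on the cell around each point of $\TT_n$. This function is at most $C|\theta|^{-\beta}$, which is integrable. So the $K_n^k$ are uniformly bounded, and each converges to the Fourier coefficient $K^k$ of $K$. These limits satisfy $K^k\sim\text{const}\,|k|^{-s}$; see \cite{BC} for $\beta<2$, the case $\beta=2$ being classical. Thus no mean weight vanishes in the limit, and $\sum_kK^k=\infty$.

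Assumption \ref{as:noise} holds because $\sigma_n^2\le CK_n^{(d-\alpha)/\beta}$ and $d-\alpha<\beta$. The limiting noise correlations decay like $|k|^{-\alpha}$ and are not summable. Independent noise also satisfies the assumption, as does the noise of \cite{FM} when its covariance rate is constant in time.

To make the weights random, take $v_n^k=K_n^k$ for $k\in V_n$. The weights are then $K_n^k(1+\xi^{j,k})\ge0$, so none of these synapses is excitatory. By Parseval's identity, $|v_n|_2^2=N^{-1}\sum_{\theta\in\TT_n}K_n(\theta)^2$. If $s>d/2$ then $2\beta<d$, and dominated convergence gives $|v_n|_2^2\to\sum_k|K^k|^2<\infty$. With the convergence of each coefficient, this is Assumption \ref{as:disorder}. If $s\le d/2$ then $|v_n|_2\to\infty$ by Fatou's lemma. We have proved the following.

\begin{corollary}
Let $d\le3$, $0<s<\alpha<d$ and $s\ge d-2$. Consider \eqref{eq:model} with the coefficients \eqref{eq:example}, under Assumption \ref{as:neuron}.
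\begin{enumerate}
\item[(i)] With the non-random weights $K_n^k$, Theorems \ref{thm:limit}, \ref{thm:LDP} and \ref{thm:hyper} apply.
\item[(ii)] With the random weights $K_n^k(1+\xi^{j,k})$ and $s>d/2$, Theorems \ref{thm:limit} and \ref{thm:LDP} apply.
\item[(iii)] With the same random weights and $s\le d/2$, suppose that $\inf f>0$ and that $\xi^{0,0}$ is symmetric with nonzero variance. Then $N^{-1}\sum_j|U^j_t|^2\to\infty$ in probability for each $t\in(0,T]$.
\end{enumerate}
\end{corollary}

\subsection{Learning in the Summable Connections}

The Hebbian rule considered in \cite{FM} can be added to this network through $\Lambda$. Suppose that $f\ge0$, and let $\bar A^k\ge0$ be summable. Define $\Lambda_t(x)=\sum_kA^k_t(x)\,x^k_t$, where the excitatory weights solve
\[
\frac d{dt}A^k_t=c_1\big(\bar A^k-A^k_t\big)x^0_tx^k_t-c_2A^k_t,\qquad A^k_0\in[0,\bar A^k],
\]
with constants $c_1,c_2\ge0$. Each weight stays in $[0,\bar A^k]$, so $\Lambda$ is bounded. By Gronwall's inequality,
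\[
|A^k_t(x)-A^k_t(y)|\le C\bar A^k\int_0^t\big(|x^0_u-y^0_u|+|x^k_u-y^k_u|\big)du .
\]
Hence $\Lambda$ satisfies Assumption \ref{as:neuron}. The same bound shows that each path $A^k$ is a continuous function of the rates, with values in $C([0,T],\R)$. By the contraction principle, whenever Theorem \ref{thm:LDP} applies it also yields a quenched LDP for the empirical measure of the learned weights.

\end{document}
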